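\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}

\begin{document}
\title{When Can a Variance Prior Improve Debiased Bayesian Semi-supervised Intervals?\\ A Sample-Size Dichotomy in the Gaussian Working Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debiased Bayesian procedure of Sert, Chakrabortty and Bhattacharya for a semi-supervised mean combines a Gaussian working model with a default prior. With the nuisance draws held fixed, this is the Behrens--Fisher problem under Jeffreys' prior, whose credible intervals were recently proved to be conservative. We determine exactly when another prior can shorten them without losing coverage in this model. The competitors are all priors that are flat in the means and arbitrary in the variances, and each sample has at least three observations. If the sample sizes are pairwise distinct, Jeffreys' prior is the only one that, at all sufficiently high confidence levels and for all variances, has guaranteed coverage and no larger expected length. If two sizes coincide, an explicit prior has guaranteed coverage at every level and strictly shorter intervals for every data set. Thus, when the labeled and unlabeled sizes differ, no fold-by-fold prior improves the procedure in this sense, while a prior linking two equal folds does. For two samples of size $\nu+1\ge23$, we also find the largest posterior weight that a proper prior on their variance ratio, mixed with the default, can receive if coverage is to hold at every level. It is $1/(1+2^{\nu})$.
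\end{abstract}

\noindent{\bf Keywords:} Semi-supervised inference; Behrens--Fisher problem; Jeffreys' prior; Admissibility; Finite-sample coverage.

\section{Introduction and overview of contributions}

In semi-supervised (SS) inference, a labeled sample of size $n$ on $(Y,\mathbf X)$ is accompanied by a larger sample of size $N$ on $\mathbf X$ alone. To estimate $\E(Y)$ from such data, Sert et al.\ (2025) introduced \emph{Bayesian debiased modeling and inference} (BDMI). The method draws a regression function $\widetilde m$ from a nuisance posterior. It then models the labeled residuals $Y-\widetilde m(\mathbf X)$ and the unlabeled predictions $\widetilde m(\mathbf X)$ as two Gaussian samples whose means add up to the target. This is done on each of $K$ folds, and independent draws from the fold posteriors are averaged.

The prior on each fold is flat in the two means and in the two log-variances. Sert et al.\ choose it for simplicity, and note that other priors lead to the same Bernstein--von Mises limit. Any gain from a better prior must therefore be sought in finite samples. We ask \emph{whether a change of prior can shorten the intervals while keeping their coverage.}

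There is good reason to expect that it can. Given the nuisance draws, the BDMI posterior is the Behrens--Fisher distribution for $2K$ samples (Fisher, 1935; Jeffreys, 1940). Robinson (1976) found numerically that the two-sample intervals over-cover. Taraldsen (2026) has now proved that coverage is at least nominal for any number of samples. The inequality is strict at every level and every vector of positive variances, so there is always slack for another prior to use.

Our main result (Theorem~\ref{thm:main}) shows that, among priors flat in the means, the slack can be used at all high confidence levels \emph{if and only if two of the sample sizes are equal}. One half is a \emph{lower bound} on expected length (Theorem~\ref{thm:lower}). It covers every prior measure on the variances with proper posteriors, with no smoothness, invariance or independence requirement. The other half is a \emph{construction} (Theorem~\ref{thm:ties}), which adds to the default a component on which two variances agree. For samples of size at least 23 we find the exact weight at which this construction loses coverage. Both cases occur within BDMI: the two samples in a fold have different sizes, whereas the folds have equal sizes. Its default prior is therefore unimprovable as long as folds are analyzed separately, and improvable once they are linked (Corollary~\ref{cor:bdmi}). All these statements concern the working model with the nuisance draws held fixed.

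The closest earlier work is Taraldsen (2026), which establishes validity of the default. The weighted geometric mean used there is also the starting point of our construction. Ghosh and Kim (2001) proposed a second-order matching prior to remove the slack asymptotically; Corollary~\ref{cor:mono} shows that it under-covers at some levels and variances whenever the two sizes differ. On the frequentist side, Welch (1947) gave approximate intervals, and Linnik (1968) showed that sufficiently regular exact ones do not exist. Wang and Liu (2026) study optimality under a validity constraint, with a focus on Hsu's interval and inferential models. For admissibility in the one-sample problem, see Leeb and Kabaila (2018). We know of no earlier finite-sample result deciding whether Jeffreys' prior can be improved by another prior in the Behrens--Fisher problem.

Section~\ref{sec:setup} sets up the comparison and Section~\ref{sec:prior} constructs the competing priors. Section~\ref{sec:theory} states the results, and Section~\ref{sec:disc} lists what remains open. The proofs are in the Supplementary Material.

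\section{The problem setup and key preliminary ideas}\label{sec:setup}

\begin{assumption}[The working model]\label{ass}
There are $k$ independent samples. The $i$th consists of $n_i\ge3$ i.i.d.\ observations from $\mathcal N(\mu_i,\sigma_i^2)$, with $\mu_i\in\bbR$ and $\sigma_i^2>0$ unrestricted. The target is $\theta=\sum_iw_i\mu_i$ for known $w_i\ne0$.
\end{assumption}

\begin{remark}[Relation to BDMI]\label{rem:bdmi}
One fold of BDMI is the case $k=2$, and the full procedure has $k=2K$ and $w_i=1/K$. There are $K$ samples of size $n/K$ and $K$ of size $N/K$, and each fold has its own variances. Averaging independent draws from the fold posteriors gives exactly the posterior of $\theta$ under the \emph{product} of the fold priors. Assumption~\ref{ass} describes BDMI when its working model holds conditionally on nuisance draws that are independent of the samples analyzed. It does not describe the dependence between folds created by cross-fitting.
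\end{remark}

\subsection{Preliminaries: Notation and the comparison of priors}

Assumption~\ref{ass} is in force throughout. Let $\widehat\theta$ be the weighted sum of the sample means, and let $s_i^2$ be the unbiased sample variances. Put
\[
\nu_i=n_i-1,\qquad \beta_i=\nu_i/2,\qquad v_i=w_i^2\sigma_i^2/n_i,\qquad a_i=w_i^2s_i^2/n_i,\qquad x_i=\beta_i/v_i,
\]
and $|v|=\sum_iv_i$. Then $\widehat\theta-\theta=Z\sqrt{|v|}$ and $a_i=v_iW_i$, where $Z\sim\mathcal N(0,1)$ and $W_i\sim\chi^2_{\nu_i}/\nu_i$ are independent. We write $\E_v$ for expectation under $v$. Let $H(z)=\bbP(|Z|>z)$ and $\bar F(y)=H(\sqrt y)$; the function $\bar F$ is convex and strictly decreasing. For a Student variable $T_\nu$, let $q_\nu(d)=\bbP(|T_\nu|>d)$ and $t_\nu=q_\nu^{-1}$.

The means always receive Lebesgue measure. A \emph{prior} is any Borel measure $\pi$ for $v\in(0,\infty)^k$ such that
\[
M_\pi(a):=\int\prod_{i=1}^kx_i^{\beta_i}e^{-a_ix_i}\,\dd\pi\in(0,\infty)\quad\text{for all }a\in(0,\infty)^k.
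\]
This says only that the posterior is proper. Proportional priors are identified. Integrating out the means shows that a posterior draw $v'$ of $v$ has law $M_\pi(a)^{-1}\prod_ix_i^{\beta_i}e^{-a_ix_i}\dd\pi$, and that $\theta$ given $v'$ is $\mathcal N(\widehat\theta,|v'|)$. The posterior probability of $|\theta-\widehat\theta|>d$ is thus
\[
p_\pi(d,a)=\E\{\bar F(d^2/|v'|)\mid a\}.
\]
The equal-tailed and highest-density $1-\alpha$ intervals both equal $\widehat\theta\pm c_\pi(a,\alpha)$, where $p_\pi\{c_\pi(a,\alpha),a\}=\alpha$. Let $L_\pi(v,\alpha)=\E_v\,c_\pi(a,\alpha)$ be the expected half-length. A half-length $c(a)$, or a prior producing it, is \emph{valid at $\alpha$} if
\[
\bbP_v\{|\widehat\theta-\theta|>c(a)\}=\E_vH\{c(a)/\sqrt{|v|}\}\le\alpha\quad\text{for all }v.
\]

The \emph{default}, or Jeffreys', prior is $\pi_0=\prod_i\dd v_i/v_i=\prod_i\dd x_i/x_i$, and its quantities are denoted $M_0,p_0,c_0,L_0$. Under it, $v_i'=a_i/W_i'$, where $W'$ is an independent copy of $W$.

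\begin{definition}
A prior $\pi$ is \emph{competitive} if there is $\alpha_0\in(0,1)$ such that, for every $\alpha<\alpha_0$, it is valid at $\alpha$ and $L_\pi(v,\alpha)\le L_0(v,\alpha)$ for all $v$. It \emph{strictly dominates} $\pi_0$ if, for every $\alpha\in(0,1)$, it is valid at $\alpha$ and $c_\pi(a,\alpha)<c_0(a,\alpha)$ for all $a$.
\end{definition}

Our impossibility result rules out the weaker property, and our construction achieves the stronger one. Validity at every $\alpha$ means that the posterior tail area is a valid $p$-value.

\subsection{A motivating observation: The slack in the default interval}

For a probability vector $\lambda$ with positive entries, let $G_\lambda(u)=\prod_i(u_i/\lambda_i)^{\lambda_i}$. With $\mathrm{KL}$ the Kullback--Leibler divergence,
\begin{equation}\label{eq:amgm}
G_\lambda(u)=|u|\exp\{-\mathrm{KL}(\lambda\,\|\,u/|u|)\}\le|u|.
\end{equation}
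Define $\underline p_\lambda(d,a)=\E[\bar F\{d^2/G_\lambda(v')\}\mid a]$, where $v'$ follows the default posterior.

\begin{lemma}\label{lem:pivot}
If $\underline p_\lambda\{c(a),a\}\le\alpha$ for all $a$ and $\lambda$, then $c$ is valid at $\alpha$.
\end{lemma}

By \eqref{eq:amgm}, $p_0\ge\underline p_\lambda$, so $\pi_0$ is valid at every level. This is the theorem of Taraldsen (2026), and we claim no novelty for the lemma. For $k\ge2$ the inequality $p_0\ge\underline p_\lambda$ is strict for all $d>0$, which is the slack mentioned above.

\section{Priors that link two variances}\label{sec:prior}

A natural way to use the slack is to let two samples share information about their variances. For $\tau\in\bbR$, let $\Lambda_\tau$ be the image of $\mathrm B(\beta_1,\beta_2)\,\dd x/x$ under $x\mapsto(x_1,x_2)=(xe^\tau,x)$, where $\mathrm B$ is the beta function. For a finite measure $\eta$ on $\bbR$, set
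\begin{equation}\label{eq:mix}
\pi_\eta=\Big\{\frac{\dd x_1\,\dd x_2}{x_1x_2}+\int\Lambda_\tau\,\eta(\dd\tau)\Big\}\otimes\prod_{i\ge3}\frac{\dd x_i}{x_i}.
\end{equation}
The second, \emph{linking}, component puts a proper prior on the variance ratio and the default prior on the common scale. By a gamma integral, its posterior odds against the first component are
\begin{equation}\label{eq:odds}
\omega(a)=\int\ell_\tau^{\beta_1}(1-\ell_\tau)^{\beta_2}\,\eta(\dd\tau),\qquad \ell_\tau=\frac{a_1e^\tau}{a_1e^\tau+a_2}.
\end{equation}
When $\eta$ is a point mass of size $\varepsilon>0$ at $0$, we write $\pi_\varepsilon$ and call it the \emph{pooling prior}. Its odds are $\omega=\varepsilon\ell^{\beta_1}(1-\ell)^{\beta_2}$, where $\ell=a_1/(a_1+a_2)$. Its posterior is easy to sample. In the default draw $\widehat\theta+\sum_i\sqrt{a_i}\,T_{\nu_i}$, replace the first two Student terms by $\sqrt{a_1+a_2}\,T_{\nu_1+\nu_2}$ with probability $\omega/(1+\omega)$.

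\begin{proposition}\label{prop:short}
For all sample sizes and all $\varepsilon>0$, $c_{\pi_\varepsilon}(a,\alpha)<c_0(a,\alpha)$ for every $a$ and $\alpha$.
\end{proposition}

Pooling thus always shortens the intervals. Whether it preserves coverage depends on the sample sizes.

\section{Theoretical limits of improvement}\label{sec:theory}

\begin{theorem}[Lower bound]\label{thm:lower}
Suppose that $\nu_1<\nu_i$ for all $i\ge2$, and that $\pi$ is valid at all sufficiently small $\alpha$. Then, for every $v$,
\[
\liminf_{\alpha\to0}\frac{L_\pi(v,\alpha)}{L_0(v,\alpha)}\ge1.
\]
The corresponding upper limit is strictly greater than $1$ for every $v$, unless $\pi=(\dd v_1/v_1)\otimes\pi'$ for a prior $\pi'$ on $(v_2,\dots,v_k)$. For $k=1$ the exception reads $\pi=\pi_0$.
\end{theorem}

\begin{theorem}[Two equal sizes]\label{thm:ties}
Suppose that $\nu_1=\nu_2=\nu$, the other sizes being arbitrary.
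\begin{enumerate}
\item[(i)] The pooling prior $\pi_\varepsilon$ strictly dominates $\pi_0$ if $0<\varepsilon\le\nu/\{4(\nu+1)(\nu+6)\}$. For $\nu\ge22$, it does so if and only if $0<\varepsilon\le1$.
\item[(ii)] If a prior $\pi_\eta$ of the form \eqref{eq:mix} is valid at all sufficiently small $\alpha$, then
\[
\int\cosh(\nu\tau/2)\,\eta(\dd\tau)\le1,
\]
and its linking component has posterior probability at most $1/(1+2^\nu)$ for every data set. For $\nu\ge22$, the pooling prior with $\varepsilon=1$ attains this bound at $a_1=a_2$.
\end{enumerate}
\end{theorem}

Fix a partition of $\{1,\dots,k\}$ into blocks, and call a prior \emph{blockwise} if it is a product over the blocks. With a single block, every prior is blockwise.

\begin{theorem}[Main result]\label{thm:main}
Under Assumption~\ref{ass}, and among priors flat in the means:
\begin{enumerate}
\item[(i)] If the sample sizes within each block are pairwise distinct, then $\pi_0$ is the only competitive blockwise prior.
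\item[(ii)] Otherwise, some blockwise prior strictly dominates $\pi_0$.
\end{enumerate}
In particular, a competitive prior other than $\pi_0$ exists if and only if two sample sizes are equal.
\end{theorem}

\begin{corollary}[Consequences for BDMI]\label{cor:bdmi}
Consider the working model of Remark~\ref{rem:bdmi}, with $N/K>n/K\ge3$. Give each fold a flat prior on its means and any joint prior on its two variances. If the resulting product prior is competitive, then every fold prior is the default. For $K\ge2$, a pooling prior on two labeled folds strictly dominates the default.
\end{corollary}

\begin{corollary}[Priors favoring smaller variances]\label{cor:mono}
Suppose that the sample sizes are pairwise distinct. Let $\pi\neq\pi_0$ have a density with respect to $\pi_0$ that is nonincreasing in each $v_i$. Then there are arbitrarily small $\alpha$ at which $\pi$ is not valid.
\end{corollary}

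The matching prior of Ghosh and Kim (2001) has density proportional to $1/v_1+1/v_2$ with respect to $\pi_0$, so Corollary~\ref{cor:mono} applies to it. Our last result shows that the lower bound needs levels $\alpha$ tending to zero.

\begin{proposition}\label{prop:fixed}
Let $k=2$, with any sample sizes, and fix $\alpha_1\in(0,1/2)$. For all sufficiently small $\varepsilon>0$, the pooling prior $\pi_\varepsilon$ is valid at every $\alpha\in[\alpha_1,1-\alpha_1]$.
\end{proposition}

\begin{remark}[Proof techniques and the role of ties]
Far in the tail, the default posterior is governed by the smallest sample, and its interval is asymptotic to the Student interval of that sample alone. No valid interval centered at $\widehat\theta$ is shorter than this Student interval on average. A competitive prior must therefore reproduce the default tail for almost every data set, and inverting a Laplace transform identifies the prior. With a tie, two samples contribute to the tail at the same order, and the second contribution is slack that survives in the limit. The work in Theorem~\ref{thm:ties}(i) is to show that enough slack is present at all levels and variance ratios at once.
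\end{remark}

\section{Concluding discussions}\label{sec:disc}

Within its working model, the prior that BDMI adopts for convenience has an optimality property: no other choice of fold-wise variance priors is competitive. Linking folds does give a strict improvement. Within the family \eqref{eq:mix}, however, the improvement is exponentially small. With $n=500$ and $K=10$, as in the simulations of Sert et al.\ (2025), a valid link between two labeled folds moves the posterior by less than $2^{-49}$ in total variation. The construction settles the admissibility question but gives no practical reason to abandon the default.

Several questions remain open. We have not bounded the gain from priors outside \eqref{eq:mix} when sizes are tied, and we have not treated priors that are informative about the means. The exact threshold for $\varepsilon$ is undetermined when $\nu<22$. Finally, the lower bound requires coverage for all variances, and does not apply if the folds are known to share theirs.

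\section*{References}
\begingroup\parindent0pt\parskip3pt\small
Fisher, R. A. (1935). The fiducial argument in statistical inference. \emph{Ann. Eugenics} 6, 391--398.

Ghosh, M. and Kim, Y.-H. (2001). The Behrens--Fisher problem revisited: A Bayes-frequentist synthesis. \emph{Canad. J. Statist.} 29, 5--17.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 13--20.

Jeffreys, H. (1940). Note on the Behrens--Fisher formula. \emph{Ann. Eugenics} 10, 48--51.

Leeb, H. and Kabaila, P. (2018). Admissibility of the usual confidence set for the mean of a univariate or bivariate normal population: The unknown-variance case. arXiv:1809.07541.

Linnik, Yu. V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.

Robinson, G. K. (1976). Properties of Student's $t$ and of the Behrens--Fisher solution to the two means problem. \emph{Ann. Statist.} 4, 963--971.

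Sert, G., Chakrabortty, A. and Bhattacharya, A. (2025). Bayesian semi-supervised inference via a debiased modeling approach. arXiv:2509.17385.

Taraldsen, G. (2026). Validity of the Behrens--Fisher solution. arXiv:2611.06987.

Wang, X. and Liu, C. (2026). Revisiting the Behrens--Fisher problem: Validity-first optimality. arXiv:2606.07847.

Welch, B. L. (1947). The generalization of `Student's' problem when several different population variances are involved. \emph{Biometrika} 34, 28--35.
\par\endgroup

\clearpage
\section*{Supplementary Material}
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}

Section~\ref{S1} states four lemmas and derives the results of Sections~\ref{sec:prior} and~\ref{sec:theory}. Section~\ref{S2} proves these lemmas and Lemma~\ref{lem:pivot}.

\section{Proofs of the main results}\label{S1}

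\subsection{Preliminaries}

We use the Student tail relations $q_\nu(d)\sim C_\nu d^{-\nu}$ as $d\to\infty$ and $t_\nu(\alpha)\sim(C_\nu/\alpha)^{1/\nu}$ as $\alpha\to0$. Under the default posterior, $\theta-\widehat\theta$ is a sum of independent terms $\sqrt{a_i}\,T_{\nu_i}$. The union bound therefore gives
\begin{equation}\label{eq:union}
c_0(a,\alpha)\le\sum_it_{\nu_i}(\alpha_i)\sqrt{a_i}\quad\text{whenever }\sum_i\alpha_i\le\alpha.
\end{equation}
For $y,s>0$ and $u\ge0$, define
\[
\Delta_y(u,s)=\int_s^u\big\{1-e^{-y^2(r^2-s^2)/2}\big\}\,\dd r.
\]
This function vanishes at $u=s$, increases strictly as $u$ moves away from $s$ in either direction, and is nondecreasing in $y$.

\begin{lemma}[A length inequality with remainder]\label{lem:length}
Let $c\ge0$ be measurable and valid at $\alpha$. Fix $v$, and put $t=t_{\nu_1}(\alpha)$ and $y^2=t^2/\{v_1(1+t^2/\nu_1)\}$. Then, for any sample sizes,
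\[
\E_v(c/t)\ge\E_v\sqrt{a_1}+\E_v\Delta_y(c/t,\sqrt{a_1}).
\]
\end{lemma}

\begin{lemma}[The posterior tail identifies the prior]\label{lem:tail}
Suppose that $d_j\to\infty$ and $p_\pi(d_j,a)/q_{\nu_1}(d_j)\to a_1^{\beta_1}$ for Lebesgue almost every $a$. Then $\pi=(\dd v_1/v_1)\otimes\pi'$ for some prior $\pi'$.
\end{lemma}

\begin{lemma}[Passing to a block]\label{lem:block}
Let $\pi=\pi_I\otimes\pi_J$, where $I$ and $J$ partition $\{1,\dots,k\}$. Regard $\pi_I$ and $\pi_J$ as priors in the problems consisting of their own samples.
\begin{enumerate}
\item[(i)] Suppose that, for all $\alpha<\alpha_0$, $\pi$ is valid at $\alpha$ and $L_{\pi_J}(v_J,\alpha)\to0$ as $v_J\to0$. Then $\pi_I$ is valid at all $\alpha<\alpha_0$.
\item[(ii)] If $\pi$ is competitive, so are $\pi_I$ and $\pi_J$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Harmonic and geometric means under a beta law]\label{lem:beta}
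Let $\beta\ge1$, $B\sim\mathrm{Beta}(\beta,\beta)$ and $\ell,\mu\in(0,1)$. Put $h=1-\ell$, $\delta=\beta/\{(2\beta+1)(\beta+3)\}$, $\omega=\varepsilon(\ell h)^\beta$ and
\[
R(b)=\Big(\frac\ell b+\frac h{1-b}\Big)^{-1},\qquad
R_\mu(b)=\Big(\frac{\mu b}\ell\Big)^{\mu}\Big\{\frac{(1-\mu)(1-b)}h\Big\}^{1-\mu}.
\]
Assume either that $0<\varepsilon\le\delta/4$, or that $\beta\ge11$ and $0<\varepsilon\le1$. Then every convex nonincreasing $\psi:(0,\infty)\to[0,1]$ with $\psi(\infty)=0$ satisfies
\[
\E\psi\{R(B)\}+\omega\,\psi(1/2)\ge(1+\omega)\,\E\psi\{R_\mu(B)\}.
\]
\end{lemma}

We also record the two components of the posterior under $\pi_\varepsilon$. Let $S\sim\mathrm{Gamma}(\beta_1+\beta_2,1)$ and $B\sim\mathrm{Beta}(\beta_1,\beta_2)$ be independent. Then
\begin{equation}\label{eq:rep}
\text{default: }\ v_1'=\frac{\beta_1a_1}{SB},\quad v_2'=\frac{\beta_2a_2}{S(1-B)};\qquad
\text{linking: }\ v_1'+v_2'=\frac{(\beta_1+\beta_2)(a_1+a_2)}S.
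\end{equation}
In both components, $v_i'=a_i/W_i'$ for $i\ge3$, independently of $(S,B)$. If $p_*$ is the tail probability under the linking component, then $p_{\pi_\varepsilon}=(p_0+\omega p_*)/(1+\omega)$.

\subsection{Proof of Proposition~\ref{prop:short}}

It suffices to show that $p_*<p_0$ for $d>0$. Condition on $S$ and on $V=\sum_{i\ge3}v_i'$. The map $r\mapsto\bar F\{d^2r/(1+Vr)\}$ is convex and strictly decreasing, because $r/(1+Vr)$ is concave and increasing. Both tail probabilities are expectations of this map at $r=1/(v_1'+v_2')$. Under the default component, the inequality between harmonic and arithmetic means gives, almost surely,
\[
\frac1{v_1'+v_2'}<\frac{\ell SB/\beta_1+(1-\ell)S(1-B)/\beta_2}{a_1+a_2}.
\]
Given $S$, the right side has mean $S/\{(\beta_1+\beta_2)(a_1+a_2)\}$, which is the value of $r$ under the linking component. Jensen's inequality completes the proof.\hfill$\blacksquare$

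\subsection{Proof of Theorem~\ref{thm:lower}}

Write $t_\alpha=t_{\nu_1}(\alpha)$, $q=q_{\nu_1}$ and $u_\alpha(a)=c_\pi(a,\alpha)/t_\alpha$. Apply \eqref{eq:union} with $\alpha_1=(1-\zeta)\alpha$ and $\alpha_i=\zeta\alpha/k$ for $i\ge2$. Since $\nu_i>\nu_1$, the terms with $i\ge2$ are $o(t_\alpha)$. Letting $\alpha\to0$ and then $\zeta\to0$ gives
\[
\limsup_{\alpha\to0}L_0(v,\alpha)/t_\alpha\le\E_v\sqrt{a_1}.
\]
Lemma~\ref{lem:length} gives $L_\pi(v,\alpha)/t_\alpha\ge\E_v\sqrt{a_1}$, and the first claim follows.

Now suppose that $\limsup_{\alpha\to0}L_\pi(v,\alpha)/L_0(v,\alpha)\le1$ at some $v$. Then $\E_vu_\alpha\to\E_v\sqrt{a_1}$. The number $y$ in Lemma~\ref{lem:length} increases as $\alpha$ decreases, so $\E_v\Delta_{y_0}(u_\alpha,\sqrt{a_1})\to0$ for a fixed $y_0>0$. The vector $a$ has a positive density. Hence every sequence of levels tending to $0$ has a subsequence along which $u_\alpha(a)\to\sqrt{a_1}$ almost everywhere.

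A diagonal argument now gives $d_j\to\infty$ such that, for almost every $a$,
\[
u_{q(d_j/z)}(a)\to\sqrt{a_1}\quad\text{for all rational }z>0.
\]
For $\alpha=q(d_j/z)$ we have $t_\alpha=d_j/z$, and so
\[
u_{q(d_j/z)}(a)\le z\iff p_\pi(d_j,a)\le q(d_j/z).
\]
Moreover $q(d_j/z)/q(d_j)\to z^{\nu_1}$. Taking rational $z$ above and below $\sqrt{a_1}$ shows that $p_\pi(d_j,a)/q(d_j)\to a_1^{\beta_1}$ almost everywhere. Lemma~\ref{lem:tail} gives the factorization.\hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:ties}}

Put $\beta=\nu/2$, so that $\delta/4=\nu/\{4(\nu+1)(\nu+6)\}$.

\emph{Sufficiency in (i).} By Proposition~\ref{prop:short} and Lemma~\ref{lem:pivot}, it is enough to show that $p_{\pi_\varepsilon}(d,a)\ge\underline p_\lambda(d,a)$ for all $d>0$, $a$ and $\lambda$. Let $\gamma=\lambda_1+\lambda_2\le1$, $\mu=\lambda_1/\gamma$ and $\ell=a_1/(a_1+a_2)$. In the notation of \eqref{eq:rep}, define
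\[
\Xi=d^2\Big\{\frac{\gamma S}{\beta(a_1+a_2)}\Big\}^\gamma\prod_{i\ge3}\Big(\frac{\lambda_i}{v_i'}\Big)^{\lambda_i},\qquad\psi(r)=\E\bar F(r^\gamma\Xi).
\]
The variable $\Xi$ is independent of $B$ and has the same law under both components. Since $r^\gamma$ is concave, $\psi$ satisfies the conditions of Lemma~\ref{lem:beta}. By \eqref{eq:amgm} with the first two coordinates merged,
\[
|v'|\ge\Big(\frac{v_1'+v_2'}\gamma\Big)^\gamma\prod_{i\ge3}\Big(\frac{v_i'}{\lambda_i}\Big)^{\lambda_i}.
\]
Substituting \eqref{eq:rep} gives $p_0\ge\E\psi\{R(B)\}$ and $p_*\ge\psi(1/2)$. Under the default component we also have $d^2/G_\lambda(v')=R_\mu(B)^\gamma\,\Xi$, so $\underline p_\lambda=\E\psi\{R_\mu(B)\}$. Lemma~\ref{lem:beta} now yields $p_0+\omega p_*\ge(1+\omega)\underline p_\lambda$, as required.

\emph{Part (ii) and necessity in (i).} By \eqref{eq:union} and Lemma~\ref{lem:block}(i), we may assume that $k=2$. Below, $C$ denotes constants depending only on $\nu$ and $\eta$. We have
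\[
(1+\omega)\,p_{\pi_\eta}=p_0+\int P_\tau\,\eta(\dd\tau),\qquad
P_\tau=\frac1{\Gamma(\beta)^2}\int\bar F(d^2/|v|)\prod_{i=1}^2(a_ix_i)^\beta e^{-a_ix_i}\,\dd\Lambda_\tau.
\]
Let $x=\min(x_1,x_2)$, so that $|v|\le2\beta/x$. Bound the factor belonging to the larger $x_i$ by $\sup_zz^\beta e^{-z}$. This gives, uniformly in $\tau$,
\[
P_\tau\le C(a_1^\beta+a_2^\beta)\int_0^\infty\bar F\{d^2x/(2\beta)\}\,x^{\beta-1}\dd x\le C(a_1^\beta+a_2^\beta)\,d^{-\nu}.
\]
For fixed $\tau$ and $a$, dropping both exponentials gives $P_\tau=O(d^{-2\nu})$. Thus $\int P_\tau\,\dd\eta=o(d^{-\nu})$ by dominated convergence. The union bound gives $p_0\le C(a_1^\beta+a_2^\beta)d^{-\nu}$, and, for $0<\zeta<1/2$,
\[
p_0(d,a)\le\sum_{i=1}^2q_\nu\{(1-\zeta)d/\sqrt{a_i}\}+\prod_{i=1}^2q_\nu(\zeta d/\sqrt{a_i}).
\]
Hence $\limsup_{d\to\infty}p_0(d,a)/q_\nu(d)\le a_1^\beta+a_2^\beta$. Inverting these tail bounds, we find that $c_{\pi_\eta}/t_\nu(\alpha)\le C(\sqrt{a_1}+\sqrt{a_2})$ for $\alpha\le1/2$, and that
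\[
\limsup_{\alpha\to0}\frac{c_{\pi_\eta}(a,\alpha)}{t_\nu(\alpha)}\le\sqrt{a_1}\,\{1+g(a_2/a_1)\},\qquad g(r)=\Big\{\frac{1+r^\beta}{1+\omega(1,r)}\Big\}^{1/\nu}-1.
\]
Apply Lemma~\ref{lem:length} at $v=(1,s)$ and let $\alpha\to0$. The reverse Fatou lemma gives
\begin{equation}\label{eq:nec}
\E\{\sqrt{W_1}\,g(sW_2/W_1)\}\ge0\quad\text{for all }s>0.
\end{equation}

By \eqref{eq:odds} and monotone convergence, as $r\downarrow0$,
\[
\omega(1,r)/r^\beta=\int e^{-\beta\tau}(1+re^{-\tau})^{-2\beta}\eta(\dd\tau)\ \to\ m:=\int e^{-\beta\tau}\eta(\dd\tau)\in[0,\infty].
\]
Also $\omega(1,r)\to0$, because $\eta$ is finite. It follows that $g(r)/r^\beta\to(1-m)/\nu$. Moreover $g(r)\le r^\beta/\nu$ for all $r$, and $\E(W_1^{1/2-\beta}W_2^\beta)<\infty$. Dividing \eqref{eq:nec} by $s^\beta$ and using the reverse Fatou lemma as $s\to0$ gives $m\le1$.

Exchanging the two samples gives $\int e^{\beta\tau}\dd\eta\le1$. Hence $\eta(\bbR)\le\int\cosh(\beta\tau)\,\dd\eta\le1$, which for the pooling prior means $\varepsilon\le1$. Finally, \eqref{eq:odds} gives $\omega\le4^{-\beta}\eta(\bbR)\le2^{-\nu}$, with equality for the pooling prior with $\varepsilon=1$ at $a_1=a_2$.\hfill$\blacksquare$

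\subsection{Proofs of Theorem~\ref{thm:main} and its corollaries}

For (i), Lemma~\ref{lem:block}(ii) reduces the claim to a single block, say with $\nu_1<\dots<\nu_k$. If $\pi$ is competitive, Theorem~\ref{thm:lower} gives $\pi=(\dd v_1/v_1)\otimes\pi'$. This settles $k=1$. For $k\ge2$, the prior $\pi'$ is competitive by Lemma~\ref{lem:block}(ii), and induction applies. For (ii), use Theorem~\ref{thm:ties}(i) for two equal sizes in the same block.

Corollary~\ref{cor:bdmi} follows from part (i), with the folds as blocks, and from Theorem~\ref{thm:ties}(i).

For Corollary~\ref{cor:mono}, recall the inequality of Harris (1960): a coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent real variables have nonpositive covariance. Apply it under the default posterior to $\bar F(d^2/|v'|)$ and $(\dd\pi/\dd\pi_0)(v')$. It gives $p_\pi\le p_0$, and hence $c_\pi\le c_0$. If $\pi$ were valid at all small $\alpha$, it would be competitive, contrary to part (i).\hfill$\blacksquare$

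\subsection{Proof of Proposition~\ref{prop:fixed}}

By scaling and relabeling, take $a=(\ell,h)$ with $\ell+h=1$ and $h\le1/2$. Let $d=c_{\pi_\varepsilon}(a,\alpha)$. Since $p_*\le p_{\pi_\varepsilon}\le p_0$,
\[
t_{\nu_1+\nu_2}(1-\alpha_1)\le d\le t_{\nu_1}(\alpha_1/2)+t_{\nu_2}(\alpha_1/2).
\]
Under the default posterior, let $s=v_2'/|v'|=hW_1'/(hW_1'+\ell W_2')$. On the event $W'\in[1,2]^2$ we have $s\ge h/2$. On the event $W'\in[1,2]\times[32,33]$ we have $s\le h/8$. For any $\lambda$, therefore, $(\sqrt s-\sqrt{\lambda_2})^2\ge h/32$ throughout one of these two events.

The divergence $\mathrm{KL}(\lambda\|\lambda')$ is at least $\sum_i(\sqrt{\lambda_i}-\sqrt{\lambda_i'})^2$. So \eqref{eq:amgm} gives $G_\lambda(v')\le e^{-h/32}|v'|$ on that event, where also $|v'|\in[1/33,1]$. The derivative of $\bar F$ is bounded away from zero on compact subsets of $(0,\infty)$. Thus $p_0(d,a)-\underline p_\lambda(d,a)\ge Ch$, with $C>0$ depending only on $\nu_1,\nu_2$ and $\alpha_1$. On the other hand, $p_0-p_{\pi_\varepsilon}\le\omega\le\varepsilon h$, since $\beta_2\ge1$. For $\varepsilon\le C$ we obtain $\underline p_\lambda(d,a)\le\alpha$, and Lemma~\ref{lem:pivot} applies.\hfill$\blacksquare$

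\section{Proofs of the remaining results}\label{S2}

\subsection{Proof of Lemma~\ref{lem:pivot}}

Fix $v$ and take $\lambda=v/|v|$, so that $G_\lambda(a)=|v|\prod_iW_i^{\lambda_i}$. Then $(\widehat\theta-\theta)^2/G_\lambda(a)=Z^2/\prod_iW_i^{\lambda_i}$. Let $Q$ be the continuous survival function of this variable. Since $G_\lambda(v')=G_\lambda(a)/\prod_i(W_i')^{\lambda_i}$, we have $\underline p_\lambda(d,a)=Q\{d^2/G_\lambda(a)\}$. Hence $\underline p_\lambda(|\widehat\theta-\theta|,a)$ is uniform on $(0,1)$. It is at most $\alpha$ whenever $|\widehat\theta-\theta|>c(a)$.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:length}}

The argument is of Neyman--Pearson type: we use coverage at one parameter value to bound length at another. Let $v^*$ agree with $v$ except that $v_1^*=v_1(1+t^2/\nu_1)$, so that $y=t/\sqrt{v_1^*}$. Write $u=c/t$ and $s=\sqrt{a_1}$. Validity at $v^*$ and $|v^*|\ge v_1^*$ give $\E_{v^*}H(yu)\le\alpha$. Also $\E_{v^*}H(ys)=\E H(t\sqrt{W_1})=\alpha$. Therefore
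\[
0\le\E_{v^*}\{H(ys)-H(yu)\}=y\sqrt{2/\pi}\;\E_{v^*}\big[e^{-y^2a_1/2}\{u-s-\Delta_y(u,s)\}\big].
\]
Under $v^*$, $a_1$ is gamma with shape $\beta_1$ and rate $\beta_1/v_1^*$. Since $\beta_1/v_1^*+y^2/2=\beta_1/v_1$, the factor $e^{-y^2a_1/2}$ turns the law of $a$ under $v^*$ into a positive multiple of its law under $v$. Thus $u-s-\Delta_y(u,s)$ is integrable under $v$, with nonnegative mean.\hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:tail}}

Regard $\rho=\prod_ix_i^{\beta_i}\,\pi$ as a measure in $x\in[0,\infty)^k$, carried by the open orthant. Its Laplace transform is $M_\pi$, so it is finite on bounded sets. Define
\[
\dd\rho_j=\frac{\bar F(d_j^2/|v|)}{q_{\nu_1}(d_j)}\,\dd\rho.
\]
The Laplace transform of $\rho_j$ is $M_\pi(a)p_\pi(d_j,a)/q_{\nu_1}(d_j)$, which tends to $a_1^{\beta_1}M_\pi(a)$ almost everywhere. The transforms are monotone in each coordinate and the limit is continuous. Convergence therefore holds for every $a\in(0,\infty)^k$.

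In particular, the $\rho_j$ are uniformly bounded on compact sets, so a subsequence converges vaguely on $[0,\infty)^k$ to a measure $\rho_\infty$. Boundedness of the transforms at $a/2$ makes the integrals of $e^{-a\cdot x}$ outside large compact sets uniformly small. Hence $\rho_\infty$ has Laplace transform $a_1^{\beta_1}M_\pi(a)$.

On compact subsets of the open orthant, $|v|$ is bounded. There $\dd\rho_j/\dd\rho\to0$ uniformly, being a Gaussian tail divided by a polynomial one. So $\rho_\infty$ is carried by the boundary $\bigcup_i\{x_i=0\}$.

Let $\xi$ be the measure $x_1^{\beta_1-1}\dd x_1/\Gamma(\beta_1)$ on the first coordinate axis. Its transform is $a_1^{-\beta_1}$, and uniqueness of Laplace transforms gives $\rho=\xi*\rho_\infty$. Convolution with $\xi$ leaves $x_2,\dots,x_k$ unchanged. As $\rho$ gives no mass to $\{x_i=0\}$ for $i\ge2$, neither does $\rho_\infty$. Thus $\rho_\infty$ is carried by $\{0\}\times(0,\infty)^{k-1}$, and $\rho$ is the product of $x_1^{\beta_1-1}\dd x_1$ with a measure in the other coordinates. Dividing by $\prod_ix_i^{\beta_i}$ gives the factorization. Since $M_\pi$ factorizes too, $\pi'$ is a prior.\hfill$\blacksquare$

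\subsection{Proof of Lemma~\ref{lem:block}}

Under a product prior, the posterior law of $\theta-\widehat\theta$ is the convolution of the two block posteriors. From $|v'|\ge|v_I'|$ and the union bound, for $\alpha'<\alpha$,
\begin{equation}\label{eq:sand}
c_{\pi_I}(a_I,\alpha)\le c_\pi(a,\alpha)\le c_{\pi_I}(a_I,\alpha')+c_{\pi_J}(a_J,\alpha-\alpha').
\end{equation}

(i) Let $\alpha'<\alpha<\alpha_0$. The right side of \eqref{eq:sand} is valid at $\alpha$. As $v_J\to0$, its last term tends to $0$ in mean and $|v|\to|v_I|$. Bounded convergence gives $\E_{v_I}H\{c_{\pi_I}(a_I,\alpha')/\sqrt{|v_I|}\}\le\alpha$. Now let $\alpha\downarrow\alpha'$.

(ii) Apply the left inequality in \eqref{eq:sand} to $\pi$ and the right one to $\pi_0$. For $\alpha'<\alpha<\alpha_0$,
\[
L_{\pi_I}(v_I,\alpha)\le L_\pi(v,\alpha)\le L_0(v,\alpha)\le L_0(v_I,\alpha')+L_0(v_J,\alpha-\alpha').
\]
Let $v_J\to0$ and then $\alpha'\uparrow\alpha$, using \eqref{eq:union} and dominated convergence. This gives $L_{\pi_I}(v_I,\alpha)\le L_0(v_I,\alpha)$, and the same holds for $J$. By \eqref{eq:union}, each of these lengths tends to $0$ with its block's variances. Part (i) then gives validity of both factors.\hfill$\blacksquare$

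\subsection{Proof of Lemma~\ref{lem:beta}}

\emph{Step 1: Reduction.} By symmetry, assume that $\ell\ge1/2$. Any $\psi$ as in the lemma is a positive mixture of the functions $r\mapsto(t-r)_+$, $t>0$. Writing $R,R_\mu$ for $R(B),R_\mu(B)$, we must show that
\[
\E(t-R)_++\omega(t-1/2)_+-(1+\omega)\E(t-R_\mu)_+\ge0.
\]
By \eqref{eq:amgm}, $R_\mu\ge R$. For $t>1/2$, the derivative of the left side is therefore
\[
\bbP(R<t)+\omega-(1+\omega)\bbP(R_\mu<t)\ge0.
\]
So we may fix $t\in(0,1/2]$.

The function $R$ is concave and vanishes at $0$ and $1$, and $R(b)-1/2$ has the sign of $(2b-1)(\ell-b)$. Hence $\{R<t\}=(0,b_-)\cup(1-b_+,1)$, where $b_-\le1/2$, $b_+\le h$ and $R(b_-)=R(1-b_+)=t$. Let $A_-$ and $A_+$ be the integrals of $t-R$ over the left and right intervals, with respect to the law of $B$. Let $J_-,J_+\ge0$ be the corresponding integrals of $\min(t,R_\mu)-R$. With $A=A_-+A_+$, we have $\E(t-R_\mu)_+=A-J_--J_+\le A$. It suffices to prove that
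\begin{equation}\label{eq:goal}
J_-+J_+\ge\omega A.
\end{equation}

\emph{Step 2: Comparing the two intervals.} Use the odds $o=b/(1-b)$, and put $\varrho=\ell/h\ge1$. Then $1/R=1+\ell/o+ho$. The map $o\mapsto\varrho/o$ preserves $R$ and $\dd o/o$, and exchanges the two intervals. With respect to $\dd o/o$, the density of the odds is proportional to $\{o/(1+o)^2\}^\beta$. For $o\ge\varrho$, the ratio of its values at $o$ and at $\varrho/o$ is
\[
\Big\{\frac{(o+\varrho)^2}{\varrho(1+o)^2}\Big\}^\beta\in[\varrho^{-\beta},1].
\]
Thus $\varrho^{-\beta}A_-\le A_+\le A_-$. As $\beta\ge1$, it follows that
\begin{equation}\label{eq:cost}
\omega A\le8\varepsilon\,4^{-\beta}\,\ell h\,A_-\qquad\text{and}\qquad\omega A\le\varepsilon\{\ell^{2\beta}+(\ell h)^\beta\}A_+\le\varepsilon\ell A_+.
\end{equation}

\emph{Step 3: A gain on at least one interval.} We claim that
\begin{equation}\label{eq:gain}
J_-\ge\delta\ell h\,A_-\ \text{ if }\mu\le\ell,\qquad J_+\ge(\delta/4)A_+\ \text{ if }\mu\ge\ell.
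\end{equation}
Let $s=\ell/(\ell+ho)$. Then $\log(R_\mu/R)$ is the divergence of $\mathrm{Bernoulli}(\mu)$ from $\mathrm{Bernoulli}(s)$, which grows as $\mu$ moves away from $s$. We have $s\ge\ell$ on the left interval and $s\le1/2\le\ell$ on the right one. So $R_\mu\ge R_\ell$ on the left interval if $\mu\le\ell$, and on the right interval if $\mu\ge\ell$. We work on the interval where this holds.

The function $R_\ell(b)=b^\ell(1-b)^h$ increases up to $b=\ell$ and then decreases. Also $R_\ell/R=\kappa(o):=\ell o^{-h}+ho^\ell\ge1$, and for $0<z\le1$,
\begin{equation}\label{eq:kappa}
\kappa(z)-1=\ell h\int_z^1r^{-h-1}(1-r)\,\dd r\ge\ell h(1-z)^2/2.
\end{equation}
Let $o_*$ and $s_*$ be the values of $o$ and $s$ at the inner endpoint of the interval, where $R=t$. Monotonicity of $R_\ell$ gives $R_\ell/\kappa(o_*)\le t$ on the interval. Hence
\[
\min(t,R_\mu)\ge R_\ell/\kappa(o_*)=R\,\kappa(o)/\kappa(o_*).
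\]
On the left, write $b=ub_-$ with $u\in(0,1)$. Then $o=zo_*$ with $z\le u$, and since $s_*\ge\ell$,
\[
\kappa(o)/\kappa(o_*)=s_*z^{-h}+(1-s_*)z^\ell\ge\kappa(z)\ge1+\ell h(1-u)^2/2.
\]
On the right, write $1-b=ub_+$. Then $o=o_*/z$ with $z\le u$, and since $s_*\le1/2\le\ell$,
\[
\kappa(o)/\kappa(o_*)=s_*z^{h}+(1-s_*)z^{-\ell}\ge(z^{1/2}+z^{-1/2})/2\ge1+(1-u)^2/8.
\]
The last step is \eqref{eq:kappa} with $\ell=h=1/2$.

In both cases concavity gives $R\ge ut$, and so $t-R\le t(1-u)$. The density of $u$ is proportional to $f_\pm(u)=u^{\beta-1}(1-ub_\pm)^{\beta-1}$. Therefore \eqref{eq:gain} follows from
\[
\frac{\int u(1-u)^2f_\pm}{\int(1-u)f_\pm}
=\frac{\int u(1-u)f_\pm}{\int(1-u)f_\pm}\cdot\frac{\int u(1-u)^2f_\pm}{\int u(1-u)f_\pm}
\ge\frac\beta{2\beta+1}\cdot\frac2{\beta+3}=2\delta.
\]
To see this, note that the first factor is the mean of $u$ under $\mathrm{Beta}(\beta,\beta+1)$ reweighted by the nondecreasing function $\{(1-ub_\pm)/(1-u)\}^{\beta-1}$. The second is the mean of $1-u$ under $\mathrm{Beta}(\beta+1,2)$ reweighted by the nonincreasing function $(1-ub_\pm)^{\beta-1}$. Neither reweighting lowers the mean in question.

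For $\varepsilon\le\delta/4$, \eqref{eq:cost} and \eqref{eq:gain} prove \eqref{eq:goal}.

\emph{Step 4: The sharp constant.} Now let $\beta\ge11$ and $\varepsilon\le1$. Then
\begin{equation}\label{eq:num}
0.64^\beta+4^{-\beta}\le\delta/4.
\end{equation}
Indeed, at $\beta=11$ the left side is below $0.0074$ and the right side is $11/1288>0.0085$. After multiplication by $\beta$, the left side decreases and the right side increases on $[11,\infty)$.

If $\mu\le\ell$, then \eqref{eq:goal} follows from \eqref{eq:cost}, \eqref{eq:gain} and $8\cdot4^{-\beta}\le0.64^\beta\le\delta$. If $\mu\ge\ell$ and $\ell\le4/5$, it follows from \eqref{eq:cost}, \eqref{eq:gain} and \eqref{eq:num}.

There remains the case $\mu\ge\ell$ and $h<1/5$. For $y\in(0,1]$ we have $(1-hy)/\ell=1+(h/\ell)(1-y)\le y^{-h/\ell}$. Since $(1-h/\ell)/2\ge3/8\ge h$, the inequality between arithmetic and geometric means gives
\[
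1/R(1-hy)\ge y^{h/\ell}+y^{-1}\ge2y^{-(1-h/\ell)/2}\ge2y^{-h}.
\]
As $h^{2h}$ decreases on $(0,1/5]$,
\[
R_\ell(1-h^2y)=(1-h^2y)^\ell h^{2h}y^h\ge\tfrac{24}{25}\,25^{-1/5}\,y^h\ge y^h/2\ge R(1-hy).
\]
Taking $y=1$ shows that $R_\ell\ge1/2\ge t$ on $[\ell,1-h^2]$. Let $f$ be the density of $B$, which is symmetric about $1/2$ and nondecreasing on $(0,1/2)$. Then
\begin{align*}
A_+-J_+&\le h^2\int_0^1\{t-R_\ell(1-h^2y)\}_+\,f(h^2y)\,\dd y\\
&\le h^2\int_0^1\{t-R(1-hy)\}_+\,f(hy)\,\dd y=hA_+.
\end{align*}
Thus $J_+\ge\ell A_+\ge\omega A$ by \eqref{eq:cost}, which proves \eqref{eq:goal}.\hfill$\blacksquare$

\end{document}
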